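# A Short Proof of the Characterization of Strictly Proper Decision Making

Claude

*Autonomous unpublished manuscript*

Chen, Kash, Ruberry, and Shnayder characterized the ways to reward conditional forecasts so that honesty is uniquely optimal and expected rewards do not depend on the decision strategy. Every action must have positive probability, and the rewards must come from subgradients of a strictly convex function. This article gives a short proof from the definitions in their model of finitely many actions, finitely many outcomes (at least two), and real-valued scores. Necessity, including full support, is read off one inequality, and sufficiency is one evaluation at a midpoint. The statement also settles a quantifier left implicit in the original: the subgradient matrix may vary with the decision strategy, but the tangent it defines may not. The same argument gives the single-expert characterization.

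Additional Key Words and Phrases: Decision markets, information elicitation, scoring rules, strict convexity

## 1. INTRODUCTION

Suppose a city will build either a tram line or a bus lane, and asks experts how likely each is to reduce congestion. Only one project will be built, so only one of an expert's two forecasts can be checked. How should the city pay if it wants both to be honest?

The main theorem of Chen et al. [2014, Theorem 4.2] answers this question. Their proof of necessity has several stages. A preliminary theorem shows that every action must have positive probability. The honest expert's expected score is then shown to be convex, a subgradient is verified, an outside result upgrades convexity to strict convexity, and the payments are reconstructed.

Several of these stages disappear if strict convexity is proved directly, which takes one line. Ordinary convexity then needs no argument, and neither does the upgrade. The preliminary theorem also becomes a consequence: an action that is never taken would make a strictly convex function constant on a segment.

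Section 2 gives the model. Section 3 proves the characterization, compares the proof with earlier ones, and treats a single expert. The appendix shows why the quantifiers must be placed as they are, and is not used in the proofs.

*Related Work.* The link between proper scores and convex functions is due to McCarthy [1956], Savage [1971], and Hendrickson and Buehler [1971]; see also Gneiting and Raftery [2007]. Othman and Sandholm [2010] identified the incentive problem caused by untested actions. The characterizations proved here were developed by Chen and Kash [2011] and Chen et al. [2011, 2014]. The shortest related argument I know is the affine score theorem of Frongillo and Kash [2012, Theorem 2.3], which they apply to the single-expert model. Waggoner [2021, Lemma 3.11] relates strict convexity to uniquely supporting functions in the more general extended-real setting.

The function and matrices used below are those of Chen et al. [2014]. The averaging and midpoint steps are textbook devices of convex analysis, and the former appears for binary scoring rules in, for example, Prati and Johari [2026, Section 5.6]. I claim no new convexity principle. The contribution is an arrangement of these ideas that needs fewer steps and no auxiliary results, together with the precise statement.

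## 2. PREDICTIONS, DECISIONS, AND SCORES

### 2.1. Strictly Proper Pairs

Let $\mathcal A$ be a finite nonempty set of actions and $\Omega$ a finite set of at least two outcomes. Forecasts and beliefs lie in the convex set $\mathcal P$ of $\mathcal A\times\Omega$ matrices whose rows are probability distributions. The assumption $|\Omega|\ge2$ is implicit in the original theorem: with one outcome there is only one forecast, and full support is not necessary.

A *decision rule* is a map $R:\mathcal P\to\Delta(\mathcal A)$. Write $\Sigma=R(\mathcal P)$ for the set of *decision strategies* it can produce. The rule has *full support* if $\sigma(a)>0$ for all $\sigma\in\Sigma$ and $a\in\mathcal A$.

A *decision scoring rule* pays $S(\sigma,a,P,\omega)\in\mathbb R$ for forecast $P$ when action $a$ is drawn from $\sigma$ and outcome $\omega$ follows. An expert who believes $Q$ expects

$$V_\sigma(Q,P)=\sum_{a,\omega}\sigma(a)\,Q(a,\omega)\,S(\sigma,a,P,\omega).$$

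*Definition 2.1 (Strictly Proper Pair; Chen et al. [2014, Definition 3.5]).* The pair $(R,S)$ is *strictly proper* if, for all $P,Q\in\mathcal P$:

- **(I)** $V_\sigma(Q,P)$ is the same for every $\sigma\in\Sigma$;
- **(T)** $V_\sigma(Q,P)<V_\sigma(Q,Q)$ for every $\sigma\in\Sigma$ whenever $P\ne Q$.

### 2.2. Subgradients and Tangents

Write $D:Q=\sum_{a,\omega}D(a,\omega)Q(a,\omega)$. A real matrix $D$ is a *subgradient* of $G:\mathcal P\to\mathbb R$ at $P$ if

$$G(P)+D:(Q-P)\le G(Q)\qquad\text{for all }Q\in\mathcal P.$$

Call the left side, as a function of $Q\in\mathcal P$, the *tangent* defined by $D$. Different matrices can define the same tangent. Each row of $Q-P$ sums to zero, so adding a constant to a row of $D$ leaves the tangent unchanged.

## 3. CHARACTERIZING STRICT PROPERNESS

### 3.1. Decision Markets

THEOREM 3.1 (CHARACTERIZATION OF STRICTLY PROPER PAIRS). *Let $\mathcal A$ and $\Omega$ be finite, with $|\Omega|\ge2$, and let $S$ be real-valued. Then $(R,S)$ is strictly proper if and only if $R$ has full support and there is a strictly convex $G:\mathcal P\to\mathbb R$ such that*

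$$S(\sigma,a,P,\omega)=G(P)-D_{\sigma,P}:P+\frac{D_{\sigma,P}(a,\omega)}{\sigma(a)}\tag{1}$$

*for all $\sigma\in\Sigma$ and all $a,P,\omega$, where $D_{\sigma,P}$ is a subgradient of $G$ at $P$ whose tangent does not depend on $\sigma$. In particular, $G$ is subdifferentiable on all of $\mathcal P$.*

PROOF. *Necessity.* Put $G(Q)=V_\sigma(Q,Q)$, which is independent of $\sigma$ by (I), and

$$D_{\sigma,P}(a,\omega)=\sigma(a)\,S(\sigma,a,P,\omega).$$

Then $D_{\sigma,P}:Q=V_\sigma(Q,P)$, so (T) says that

$$D_{\sigma,P}:Q\le G(Q),\quad\text{with equality exactly when }Q=P.\tag{2}$$

Fix $\sigma\in\Sigma$. If $P=tX+(1-t)Y$ with $X\ne Y$ in $\mathcal P$ and $0<t<1$, then (2) gives

$$G(P)=t\,D_{\sigma,P}:X+(1-t)\,D_{\sigma,P}:Y<t\,G(X)+(1-t)\,G(Y).\tag{3}$$

So $G$ is strictly convex. Hence $\sigma(a)>0$ for every $a$. Otherwise row $a$ of every $D_{\sigma,P}$ would vanish, and $G(Q)=\max_P D_{\sigma,P}:Q$ would be constant on a segment along which only row $a$ varies.

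Finally, $G(P)-D_{\sigma,P}:P=0$ by (2). Thus (1) is just the definition of $D_{\sigma,P}$, and $G(P)+D_{\sigma,P}:(Q-P)$ equals $V_\sigma(Q,P)$. This is at most $G(Q)$ by (2) and independent of $\sigma$ by (I), as required.

*Sufficiency.* Averaging (1) with the weights $\sigma(a)Q(a,\omega)$, which sum to one, gives

$$V_\sigma(Q,P)=G(P)+D_{\sigma,P}:(Q-P).\tag{4}$$

This is the tangent at $P$, so (I) holds, and $V_\sigma(Q,Q)=G(Q)$. For $P\ne Q$, let $M=(P+Q)/2$. The subgradient inequality evaluated at $M$, followed by strict convexity, gives

$$V_\sigma(Q,P)=G(P)+2D_{\sigma,P}:(M-P)\le 2G(M)-G(P)<G(Q).\tag{5}$$

This is (T). □

### 3.2. Comparison with Earlier Statements and Proofs

Chen et al. [2014] denote the subgradient by $G^\star_P$, without saying in the statement whether it may depend on $\sigma$. Their sufficiency argument uses one matrix for all strategies. Their necessity argument chooses a matrix for each strategy. Theorem 3.1 implies both of these assertions, since its sufficiency half assumes less and its necessity half concludes more. The appendix shows that neither convention works for both directions. If a subgradient is identified with its tangent, and any representing matrix may be used in (1), then Theorem 3.1 is exactly their statement.

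The choice of $G$ cannot be simplified, because (4) forces $G(Q)=V_\sigma(Q,Q)$ in every representation. Any saving must come in verifying its properties. The table compares the two verifications.

| Task | Chen et al. [2014] | This proof |
|---|---|---|
| Convexity | Supremum of convex functions | No separate step |
| Strict convexity | Strict subgradient inequality, then Hendrickson and Buehler [1971] | Line (3) |
| Full support | Separate Theorem 4.1, comparing two experts' optimal reports | Consequence of strict convexity |
| Subgradient and payment formula | Two calculations | Both immediate from (2) |
| Strict incentives | Strict subgradient inequality, taken as known | Proved in line (5) |

The route through Frongillo and Kash [2012, Theorem 2.3] also has more steps once it is written out. That theorem concerns weak truthfulness and expected scores, in much greater generality, and its proof consists of the supremum argument and a subgradient verification. To reach Theorem 3.1 one must add strictness in both directions, full support, and the passage between expected and realized scores. The proof above does these remaining tasks directly, and the affine score theorem is then not needed.

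### 3.3. Decisions with a Single Expert

A lone expert's report determines the strategy. Accordingly, $(R,S)$ is *strictly proper for an expert* if $V_{R(P)}(Q,P)<V_{R(Q)}(Q,Q)$ whenever $P\ne Q$. Chen et al. [2014, Theorem 4.4] characterize such pairs with a second full proof. Since (3) did not use full support, the argument above covers this case too.

THEOREM 3.2 (SINGLE-EXPERT CHARACTERIZATION). *In the model of Section 2, $(R,S)$ is strictly proper for an expert if and only if there are a strictly convex $G:\mathcal P\to\mathbb R$ and a subgradient $D_P$ at each $P$ such that, with $\sigma=R(P)$:*

- *row $a$ of $D_P$ is zero whenever $\sigma(a)=0$;*
- *equation (1) holds, with $D_P$ in place of $D_{\sigma,P}$, whenever $\sigma(a)>0$.*

PROOF. For necessity, put $D_P(a,\omega)=\sigma(a)S(\sigma,a,P,\omega)$ with $\sigma=R(P)$, and put $G(Q)=D_Q:Q$. The required rows vanish, and the hypothesis is exactly (2) for the matrices $D_P$. As before, (3) gives strict convexity. The identity $G(P)=D_P:P$ gives (1) when $\sigma(a)>0$, and turns (2) into the subgradient inequality.

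For sufficiency, take $\sigma=R(P)$ and average (1) over all outcomes and the actions with $\sigma(a)>0$. Only zero rows of $D_P$ are omitted, so (4) holds. For $P\ne Q$, line (5) then gives $V_{R(P)}(Q,P)<G(Q)=V_{R(Q)}(Q,Q)$. □

## 4. CONCLUSION

Both characterizations rest on inequality (2): each forecast gives a linear function that lies below the honest expected score and meets it only at that forecast. They differ in one step. In a market, a single strategy must work with every forecast, so an omitted action would make $G$ flat in some direction. With a lone expert the strategy moves with the forecast, and an omitted action constrains only the subgradient at that forecast.

## APPENDIX

Two examples show that the quantifiers in Theorem 3.1 cannot be replaced by either convention described in Section 3.2. In both, $\mathcal A=\{1,2\}$ and $\Omega=\{0,1\}$, with $p_a=P(a,1)$ and $q_a=Q(a,1)$. Let $R$ be any rule whose range consists of the three strategies with $\sigma(1)\in\{\frac14,\frac12,\frac34\}$.

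### A.1. The Matrix Must Be Allowed to Vary

Let $b(\sigma,1)=1$ and $b(\sigma,2)=-1$ when $\sigma$ is uniform, and let $b=0$ otherwise. Define

$$S(\sigma,a,P,\omega)=-\frac{(\omega-p_a)^2}{\sigma(a)}+b(\sigma,a).$$

The term $b$ is a mean-zero lottery on the action, of the kind that appears in Wang and Pfeiffer [2021, Section 3.2]. Hence

$$V_\sigma(Q,P)=-\sum_a\big((q_a-p_a)^2+q_a(1-q_a)\big),$$

and the pair is strictly proper.

If (1) held with a matrix independent of $\sigma$, then $\sigma(1)S(\sigma,1,P,\omega)$ would be affine in $\sigma(1)$ for fixed $P$ and $\omega$. But its values at $\frac14,\frac12,\frac34$ are $c,\ c+\frac12,\ c$, where $c=-(\omega-p_1)^2$. So necessity fails if one matrix must serve all strategies.

### A.2. The Tangent Must Not Vary

Take the strictly convex function $G(Q)=q_1^2+q_2^2+|q_1-\frac12|$, and set

$$D_{\sigma,P}(a,0)=0,\qquad D_{\sigma,P}(1,1)=2p_1+s,\qquad D_{\sigma,P}(2,1)=2p_2.$$

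Here $s$ is the sign of $p_1-\frac12$ when $p_1\ne\frac12$, and $s=\sigma(1)$ when $p_1=\frac12$. Every number in $[-1,1]$ is a subgradient of the absolute value at zero, so each $D_{\sigma,P}$ is a subgradient of $G$ at $P$.

Define $S$ by (1), so that (4) holds. When $p_1=\frac12\ne q_1$, the only term of (4) involving $\sigma$ is $\sigma(1)(q_1-\frac12)$, which varies over $\Sigma$. Thus (I) is violated, and sufficiency fails if the subgradient may vary freely with the strategy.
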